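# A Short Proof of Tightness for Iterated 1-step Huber-skip M-estimators with Varying Cut-offs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiao (2015) showed that, in a regression without outliers, the normalised iterates of the Robustified Least Squares and the Impulse Indicator Saturation are tight, uniformly over iterations and over cut-offs bounded away from zero. We give a short, self-contained proof. The iteration, including its bias corrected variance update, is an ascent method for one explicit criterion, so a quadratic upper bound on that criterion confines all iterates at once. The bound follows from convexity and Doob's inequality, without chaining or stochastic expansions. The error density is assumed to be continuous, symmetric and positive at zero, to have four moments, and to satisfy Jiao's two contraction inequalities. The regressors are predictable and non-degenerate, with a bounded normalised sample moment of order $p>2$, and the initial estimators are tight. Jiao's hypotheses imply these conditions. With $p>4$ and Jiao's tail conditions, we also recover the Poisson approximation to the gauge.

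**Keywords:** Iterated 1-step Huber-skip M-estimator, Robustified Least Squares, Impulse Indicator Saturation, tightness, ascent algorithm, optional skipping, gauge.

## 1 Introduction

A common way to protect a regression against outliers is to delete the observations whose standardised residuals exceed a cut-off $c$, re-estimate the coefficients and the variance, and repeat. This is the iterated 1-step Huber-skip M-estimator. It is called the Robustified Least Squares when started from full sample least squares. A split sample start gives the Impulse Indicator Saturation of Hendry, Johansen and Santos (2008). To calibrate either method, one needs to know that repeated deletion does not carry the estimates away from the truth when the data are clean.

Johansen and Nielsen (2013) proved this for a fixed cut-off. Jiao (2015, Theorems 3.1, 3.2) obtained tightness uniformly in the iteration and in $c\ge c_0>0$; see also Jiao and Nielsen (2017). That proof expands four weighted and marked empirical processes, derives an approximate autoregression for the estimation errors, and iterates it. The expansions need a chaining argument for the scale. They also import the empirical process theorems and iterated exponential martingale inequalities of Johansen and Nielsen (2016a), who built on Koul and Ossiander (1994). Berenguer-Rico, Johansen and Nielsen (2019) improved this theory, and Jiao (2026) carried the method over to instrumental variables. All earlier proofs of uniform tightness known to us follow this route.

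This paper proves the theorems of Jiao (2015) without those expansions. Let $\varsigma_c^2$ be the bias correction of the variance estimator. We show that no step of the algorithm decreases
$$
s^{-2\alpha_c}\sum_{i=1}^n\{c^2s^2-(y_i-x_i'\bar\beta)^2\}_+,\qquad \alpha_c=\frac{c^2}{c^2-\varsigma_c^2},
$$
as a function of the coefficient $\bar\beta$ and the scale $s$. It then suffices to show that this criterion is low on a sphere around the true parameter, because the iteration cannot cross such a sphere. Hence there are no remainder terms to track through the iterations.

Two devices give the required bound. First, an increment of the criterion is an integral of sums with predictable zero-one weights. Errors selected in this way are again i.i.d., so Doob's inequality gives uniformity in the cut-off. Second, the criterion is convex in $\bar\beta$ after adding a quadratic, so Jensen's inequality gives uniformity in $\bar\beta$.

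The argument also weakens the hypotheses. We keep symmetry and the two contraction inequalities of Jiao (2015), but need only a continuous density with four moments. The regressors need a sample moment of some order above two, rather than at least nine. Under these conditions we find, in addition, that the iteration reaches an exact fixed point in finitely many steps, with probability tending to one.

Several ingredients are borrowed. For a fixed scale, ascent and finite termination are familiar from the concentration steps of Rousseeuw and Van Driessen (2006) and from the Epanechnikov mean shift; see Huang, Fu and Sidiropoulos (2017) and, for regression, Yamasaki and Tanaka (2020). A Gaussian kernel criterion multiplied by a power of the scale, with a monotone algorithm, appears in Fujisawa and Eguchi (2008). Optional skipping is due to Doob (1936). Splitting weights into level sets is the idea behind the multiplier inequality in van der Vaart and Wellner (1996, §2.9). The use of convexity to gain uniformity is in the spirit of Pollard (1991). We have not seen the above criterion used for the bias corrected Huber-skip iteration.

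The model and algorithms are set out in §2. The tightness theorems are in §3 and the gauge is treated in §4. §5 introduces the criterion and states three lemmas, and §6 concludes. Appendices A, B and C contain all proofs.

## 2 Model and outlier detection algorithms

We fix notation and then define the two algorithms.

### 2.1 Model

The observations satisfy
$$
y_i=x_i'\beta+\varepsilon_i,\qquad i=1,\dots,n, \tag{2.1}
$$
with $x_i\in\mathbb R^d$. For a filtration $(\mathcal F_i)$, the regressor $x_i$ is $\mathcal F_{i-1}$-measurable, while $\varepsilon_i$ is $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$. Each $\varepsilon_i/\sigma$ has the known density $f$ and distribution function $F$. For $c>0$ put
$$
\psi_c=\int_{-c}^c f(u)\,du,\qquad \tau_2^c=\int_{-c}^c u^2f(u)\,du,\qquad \varsigma_c^2=\tau_2^c/\psi_c .
$$
The regressors are normalised by a non-random invertible matrix $N$, depending on $n$. Write
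$$
z_i=N'x_i,\qquad \Sigma_n=\sum_{i=1}^n z_iz_i'.
$$
The Euclidean norm is $|\cdot|$, and $x_+=\max(x,0)$.

### 2.2 The algorithms

A selection is a vector $v\in\{0,1\}^n$. Its least squares estimators are
$$
\widehat\beta(v)=\Big(\sum_{i=1}^n v_ix_ix_i'\Big)^{-1}\sum_{i=1}^n v_ix_iy_i,\qquad
\widehat\sigma_c^2(v)=\frac{\sum_{i=1}^n v_i\{y_i-x_i'\widehat\beta(v)\}^2}{\varsigma_c^2\sum_{i=1}^n v_i}. \tag{2.2}
$$
We call them well defined if the inverse exists and $\widehat\sigma_c^2(v)>0$.

**Algorithm 2.1 (Iterated 1-step Huber-skip M-estimator).** *Fix $c>0$.*

1. *Take initial estimators $\widetilde\beta,\widetilde\sigma^2$ as $\widehat\beta_c^{(0)},(\widehat\sigma_c^{(0)})^2$, and set $m=0$.*
2. *Form the selection $v_{i,c}^{(m)}=1_{(|y_i-x_i'\widehat\beta_c^{(m)}|\le c\widehat\sigma_c^{(m)})}$.*
3. *Apply (2.2) to it to obtain $\widehat\beta_c^{(m+1)},(\widehat\sigma_c^{(m+1)})^2$. Increase $m$ by one and return to 2.*

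The Robustified Least Squares takes $\widetilde\beta,\widetilde\sigma^2$ to be the full sample least squares coefficient and mean squared residual.

**Algorithm 2.2 (Impulse Indicator Saturation).** *Fix $c>0$ and a non-random partition $\mathcal I_1,\mathcal I_2$ of $\{1,\dots,n\}$.*

1. *Let $\widehat\beta_j,\widehat\sigma_j^2$ be the least squares coefficient and mean squared residual on $\mathcal I_j$.*
2. *For $i\in\mathcal I_j$ set $v_{i,c}^{(-1)}=1_{(|y_i-x_i'\widehat\beta_{3-j}|\le c\widehat\sigma_{3-j})}$.*
3. *Apply (2.2) to this selection to obtain $\widehat\beta_c^{(0)},(\widehat\sigma_c^{(0)})^2$. Continue from step 2 of Algorithm 2.1 with $m=0$.*

For Algorithm 2.2, statements about the estimators at $m=-1$ refer to both pairs $(\widehat\beta_j,\widehat\sigma_j^2)$.

## 3 Tightness of iterated 1-step M-estimators

We state our assumptions, compare them with those of Jiao (2015), and give the main theorems.

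### 3.1 Assumptions

**Assumption 3.1.** *In the model of §2.1, suppose*

*(i) the density $f$ is continuous and symmetric, $f(0)>0$, and*

  *(a) $\int u^2f(u)\,du=1$ and $\int u^4f(u)\,du<\infty$;*

  *(b) for every $t_0>0$,*
$$
\rho(t_0)=\sup_{t\ge t_0}\max\Big\{\frac{2tf(t)}{\psi_t},\ \frac{t(t^2-\varsigma_t^2)f(t)}{\tau_2^t}\Big\}<1;
$$

*(ii) the regressors satisfy*

  *(a) $\Sigma_n^{-1}=\mathrm{O_p}(1)$;*

  *(b) $n^{-1}\sum_{i=1}^n|n^{1/2}z_i|^p=\mathrm{O_p}(1)$ for some $p>2$;*

*(iii) $N^{-1}(\widetilde\beta-\beta)$ and $n^{1/2}(\widetilde\sigma^2-\sigma^2)$ are $\mathrm{O_p}(1)$. For Algorithm 2.2 this is required of both pairs $(\widehat\beta_j,\widehat\sigma_j^2)$.*

The original theorems are stated under Assumption 3.1(ia, id, ii) of Jiao (2015). For some $q>q_0\ge9$, those hypotheses include the following.

- The density is continuous, symmetric and positive on $(F^{-1}(0),F^{-1}(1))$, with unit variance. The function $t^qf(t)$ is eventually decreasing, and the contraction inequalities (ib) above hold.
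- The sum $\sum_i z_i\varepsilon_i$ converges in distribution, and $\Sigma_n$ converges in distribution to an almost surely positive definite limit. Also $n^{-1}\mathrm E\sum_i|n^{1/2}z_i|^{q_0}=\mathrm O(1)$.

For Algorithm 2.2 the regressor conditions are imposed on each sub-sample. We read them with the normalisations $N$ and $n^{1/2}$ that appear in the conclusion.

**Lemma 3.1.** *For the Robustified Least Squares and the Impulse Indicator Saturation, these hypotheses imply Assumption 3.1 with $p=q_0$.*

### 3.2 The tightness result

The suprema below are taken to be infinite if some iterate is not well defined. Probabilities are outer probabilities where necessary.

**Theorem 3.1.** *Let Assumption 3.1 hold and let $c_0>0$. As $n\to\infty$, the iterates of Algorithm 2.1 satisfy*
$$
\sup_{0\le m<\infty}\ \sup_{c_0\le c<\infty}\Big\{|N^{-1}(\widehat\beta_c^{(m)}-\beta)|+|n^{1/2}(\widehat\sigma_c^{(m)}-\sigma)|\Big\}=\mathrm{O_p}(1).
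$$

**Theorem 3.2.** *Let Assumption 3.1 hold and let $c_0>0$. The same conclusion holds for Algorithm 2.2, with the first supremum taken over $-1\le m<\infty$.*

By Lemma 3.1, these contain Theorems 3.1 and 3.2 of Jiao (2015). The proof also supplies a stopping rule.

**Corollary 3.1.** *Let Assumption 3.1 hold and let $c_0>0$. For either algorithm, with probability tending to one, the sequence $(\widehat\beta_c^{(m)},\widehat\sigma_c^{(m)})$ is eventually constant in $m$ for every $c\ge c_0$.*

## 4 Poisson approximation to the gauge

The sample gauge $\widehat\gamma_c^{(m)}=n^{-1}\sum_{i=1}^n(1-v_{i,c}^{(m)})$ is the fraction of observations falsely declared to be outliers at step $m$. Given $\lambda>0$, choose $c_n$ so that
$$
n\mathrm P(|\varepsilon_i|>\sigma c_n)=\lambda. \tag{4.1}
$$

**Theorem 4.1.** *Let Assumption 3.1 hold with $p>4$. Suppose $f(t)$ is positive and decreasing for large $t$, and*
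$$
\frac{f(c_n)}{c_n\{1-F(c_n)\}}=\mathrm O(1),\qquad \frac{f(c_n-n^{-1/4})}{f(c_n)}=\mathrm O(1). \tag{4.2}
$$
*Then, for either algorithm and with probability tending to one, $v_{i,c_n}^{(m)}=1_{(|\varepsilon_i|\le\sigma c_n)}$ for all $i$ and $m$ simultaneously. In particular $n\widehat\gamma_{c_n}^{(m)}\xrightarrow{\mathrm D}\mathrm{Poisson}(\lambda)$ for every $m$.*

The added conditions on $f$ come from Assumption 3.1(ia, ib, ic) of Jiao (2015), where $c_n\to\infty$. Theorems 4.2 and 4.3 of that paper are therefore included. The passage from tightness to the Poisson limit follows the idea of Johansen and Nielsen (2016b).

## 5 A criterion function for the iteration

We first show that the iteration is an ascent method. We then bound its criterion from above and bound the loss caused by the first selection. From now on we divide (2.1) by $\sigma$, so that $\sigma=1$.

### 5.1 The ascent property

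Represent a trial coefficient $\beta+Nb$ and a trial variance $w=1+n^{-1/2}a>0$ by $\theta=(a,b)$. The true parameter is $\theta=0$. With $\alpha=\alpha_c=c^2/(c^2-\varsigma_c^2)$, define
$$
L_{c,v}(\theta)=w^{-\alpha}\sum_{i=1}^n v_i\{c^2w-(\varepsilon_i-z_i'b)^2\},\qquad
J_c(\theta)=w^{-\alpha}\sum_{i=1}^n\{c^2w-(\varepsilon_i-z_i'b)^2\}_+ .
$$
At $\theta$ the algorithm selects $v_i(\theta)=1_{\{(\varepsilon_i-z_i'b)^2\le c^2w\}}$, which keeps exactly the non-negative terms. Hence
$$
L_{c,v}(\theta)\le J_c(\theta),\quad\text{with equality if } v=v(\theta). \tag{5.1}
$$
The exponent is chosen so that $(\alpha-1)c^2=\alpha\varsigma_c^2$. This gives
$$
\frac{\partial L_{c,v}}{\partial w}=\alpha w^{-\alpha-1}\sum_{i=1}^n v_i\{(\varepsilon_i-z_i'b)^2-\varsigma_c^2w\}. \tag{5.2}
$$
So the estimators (2.2), whose coordinates we denote by $\theta_v$, maximise $L_{c,v}$. The next lemma is deterministic.

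**Lemma 5.1.** *Let $0<B<n^{1/2}$ and $l\in\mathbb R$. Suppose $J_c(\theta)<l$ whenever $|\theta|=B$. Suppose also that $L_{c,v}(\theta^*)\ge l$ for some $|\theta^*|<B$. Then $\theta_v$ is well defined, $|\theta_v|<B$, and $L_{c,v}(\theta_v)\ge L_{c,v}(\theta^*)$, with equality only if $\theta_v=\theta^*$.*

### 5.2 Two bounds

Fix $c_0>0$, $p>2$ and $\Lambda\ge1$, and let
$$
\Omega_n=\Big\{\Sigma_n\ge\Lambda^{-1}I_d,\quad n^{-1}\sum_{i=1}^n|n^{1/2}z_i|^p\le\Lambda\Big\}.
$$
On $\Omega_n$ we also have
$$
\Sigma_n\le\Lambda I_d,\qquad \max_i|z_i|\le\Lambda^{1/p}n^{1/p-1/2}. \tag{5.3}
$$
Below, $C$, $\delta$ and $n_0$ are positive constants depending only on $f,c_0,p,d,\Lambda$. Their values may change between appearances.

**Lemma 5.2.** *Let Assumption 3.1(i) hold. There are random variables $0\le K_n=\mathrm{O_p}(1)$ such that, on $\Omega_n$ and for $n\ge n_0$,*
$$
J_c(\theta)\le J_c(0)+K_n-\delta|\theta|^2\qquad\text{for all } c\ge c_0,\ |\theta|\le\log n .
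$$

At the true parameter, the loss from using a selection $v$ is
$$
J_c(0)-L_{c,v}(0)=\sum_{i=1}^n|c^2-\varepsilon_i^2|\,1_{\{v_i\ne v_i(0)\}}. \tag{5.4}
$$
Write $\Delta_c(\theta)$ for this loss when $v=v(\theta)$. It can be bounded using Lemma 5.2 and algebra alone.

**Lemma 5.3.** *Let Assumption 3.1(i) hold. On $\Omega_n$ and for $n\ge n_0$,*
$$
\Delta_c(\theta)\le C(K_n+|\theta|^2)\qquad\text{for all } c\ge c_0,\ 2|\theta|\le\log n .
$$

## 6 Conclusion

The iterated 1-step Huber-skip M-estimator maximises $L_{c,v}(\theta)$ alternately in $v$ and in $\theta$. Under Assumption 3.1, one upper bound on $J_c$ therefore gives tightness for all iterations and all $c\ge c_0>0$. The Impulse Indicator Saturation needs no separate theory, because the loss (5.4) is additive over observations.

The empirical process expansions in §§5–6 of Jiao (2015) are bypassed here and are not reproved. They remain useful for finding the limit distributions of the estimators. As in that paper, our results concern symmetric errors and data without outliers.

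## A A martingale inequality

Write $\|X\|_2=(\mathrm EX^2)^{1/2}$. Doob's inequality states that a non-negative square integrable submartingale satisfies $\|\max_{j\le k}Y_j\|_2\le2\|Y_k\|_2$; see Doob (1953, Chapter VII). It is the only maximal inequality that we quote.

**Lemma A.1.** *Let $\chi_i\in\{0,1\}$ be $\mathcal F_{i-1}$-measurable. Fix $u\in\mathbb R$, $\ell\ge0$ and a Borel function $g$ with $\|g(\varepsilon_1)\|_2<\infty$. Put $g_t(e)=g(e)1_{(|e-u|\le t)}$. Then*
$$
\mathrm E\Big[1_{(\sum_{i=1}^n\chi_i\le\ell)}\ \sup_{t\ge0}\Big|\sum_{i=1}^n\chi_i\{g_t(\varepsilon_i)-\mathrm Eg_t(\varepsilon_1)\}\Big|\Big]\le8\,\ell^{1/2}\|g(\varepsilon_1)\|_2 .
$$

**Proof of Lemma A.1.** By right continuity, the suprema may be taken over rational $t$.

1. *The selected errors are i.i.d.* Append i.i.d. copies $\varepsilon_{n+1},\varepsilon_{n+2},\dots$ independent of $\mathcal F_n$. Extend the filtration by them and set $\chi_i=1$ for $i>n$. Let $T_1<T_2<\cdots$ be the indices with $\chi_i=1$, and put $\xi_j=\varepsilon_{T_j}$. For Borel sets $A_1,\dots,A_j$, the event $\{T_j=i,\ \xi_1\in A_1,\dots,\xi_{j-1}\in A_{j-1}\}$ belongs to $\mathcal F_{i-1}$. It is therefore independent of $\{\varepsilon_i\in A_j\}$. Summing over $i$ and using induction on $j$ shows that the $\xi_j$ are i.i.d. copies of $\varepsilon_1$.

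2. *Remove the random sample size.* Let $k=\lfloor\ell\rfloor$ and $Y_j=\sup_t|\sum_{h\le j}\{g_t(\xi_h)-\mathrm Eg_t(\varepsilon_1)\}|$. This is a square integrable submartingale, since it is a supremum of absolute values of martingales and $|g_t|\le|g|$. The expectation in the lemma is at most $\mathrm E\max_{j\le k}Y_j\le2\|Y_k\|_2$.

3. *Symmetrise.* Let $s_h$ be independent random signs, independent of everything else. Replace each mean in $Y_k$ by an independent copy of $g_t(\xi_h)$, using Jensen's inequality. The resulting differences are symmetric, so
$$
\|Y_k\|_2\le2\Big\|\sup_t\Big|\sum_{h\le k}s_hg_t(\xi_h)\Big|\Big\|_2 .
$$
Condition on the $\xi_h$ and order them by $|\xi_h-u|$. Every sum on the right is then a partial sum of the independent centred variables $s_hg(\xi_h)$. Doob's inequality gives $\|Y_k\|_2\le4k^{1/2}\|g(\varepsilon_1)\|_2$. ■

## B Proofs of Lemmas 5.1, 5.2 and 5.3 in §5

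**Proof of Lemma 5.1.** By (5.1), a continuous path from $\theta^*$ along which $L_{c,v}$ does not decrease cannot meet the sphere $|\theta|=B$.

1. *Update the coefficient.* If $\sum_iv_iz_iz_i'$ were singular, $L_{c,v}$ would be constant on a line through $\theta^*$, and this line would meet the sphere. So the matrix is non-singular, and in particular $\sum_iv_i>0$. The selected sum of squares is then strictly convex in $b$. Thus $L_{c,v}$ increases strictly as $b$ moves along the segment from $b^*$ to the least squares value $b_v$, with $w=w^*$ fixed.

2. *Update the variance.* Now hold $b=b_v$. By (5.2), $L_{c,v}$ increases strictly as $w$ moves from $w^*$ towards $\widehat\sigma_c^2(v)$. This target is positive, since otherwise $a$ would approach $-n^{1/2}$ and the path would meet the sphere. The two segments join $\theta^*$ to $\theta_v$, and all claims follow. ■

**Proof of Lemma 5.2.** Put $t_0=c_0/2$ and $\rho=\rho(t_0)$. Take $n$ so large that $|a|\le\log n$ implies $1/2\le w\le2$. Then $cw^{1/2}\ge t_0$ for $c\ge c_0$. Define
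$$
\phi_t(e)=(t^2-e^2)_+,\qquad Q_t(b)=\sum_{i=1}^n\phi_t(\varepsilon_i-z_i'b),\qquad q_t(u)=\mathrm E\phi_t(\varepsilon_1-u),
$$
so that $J_c(\theta)=w^{-\alpha}Q_t(b)$ with $t=cw^{1/2}$.

1. *Consequences of Assumption 3.1(ib).* Differentiation gives
$$
\frac{d\log\varsigma_t^2}{d\log t}=\frac{2t(t^2-\varsigma_t^2)f(t)}{\tau_2^t}\in[0,2\rho],\qquad t\ge t_0. \tag{B.1}
$$
So $\varsigma_t$ increases to 1 and $\varsigma_t/t$ decreases. For $c\ge c_0$ it follows that $\varsigma_{c_0}\le\varsigma_c\le1$ and $1<\alpha_c\le\alpha_{c_0}$. Hence $w^{-\alpha}$ and $\alpha w^{-\alpha-1}$ lie between positive constants. Moreover $t(t^2-1)f(t)\le1$, so $tf(t)\to0$ as $t\to\infty$.

2. *The mean of a coefficient shift.* We have $q_t'(u)=2\int_{u-t}^{u+t}(e-u)f(e)\,de$ and
$$
q_t''(u)=2\{tf(u+t)+tf(u-t)-F(u+t)+F(u-t)\}.
$$
By symmetry $q_t'(0)=0$. For $t\ge t_0$,
$$
q_t''(0)=-2\{\psi_t-2tf(t)\}\le-2(1-\rho)\psi_{t_0}.
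$$
By step 1, $f$ is bounded and $e\mapsto ef(e)$ is uniformly continuous, as is $F$. Therefore $q_t''(u)\to q_t''(0)$ as $u\to0$, uniformly in $t$. So there is a $u_0\in(0,1]$ with
$$
q_t(u)-q_t(0)\le-\delta u^2,\qquad |u|\le u_0,\ t\ge t_0. \tag{B.2}
$$

3. *The fluctuation for a fixed $b$.* Let $g_{u,t}(e)=(e-u)1_{(|e-u|\le t)}$. Let $\chi_i(u,b)$ indicate that $u$ lies strictly between $0$ and $z_i'b$. This indicator is $\mathcal F_{i-1}$-measurable. For every $e$,
$$
\phi_t(e-z_i'b)-\phi_t(e)=2\int\operatorname{sign}(u)\,\chi_i(u,b)\,g_{u,t}(e)\,du .
$$
Evaluate this identity at $e=\varepsilon_i$, subtract its integral against $f(e)\,de$, and sum over $i$. On $\Omega_n$, provided $\max_i|z_i'b|\le u_0$, inequality (B.2) then gives
$$
Q_t(b)-Q_t(0)\le M(b)-\delta|b|^2\qquad\text{for all }t\ge t_0, \tag{B.3}
$$
where, for any $b\in\mathbb R^d$,
$$
M(b)=2\int_{-1}^1\sup_{t\ge0}\Big|\sum_{i=1}^n\chi_i(u,b)\{g_{u,t}(\varepsilon_i)-\mathrm Eg_{u,t}(\varepsilon_1)\}\Big|\,du .
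$$
Since $\chi_i(u,b)\le(|z_i||b|/|u|)^p$, on $\Omega_n$ we have
$$
\sum_{i=1}^n\chi_i(u,b)\le\ell(u,b)=n\min\Big\{1,\ \Lambda\Big(\frac{|b|}{n^{1/2}|u|}\Big)^p\Big\}.
$$
Also $\mathrm E(\varepsilon_1-u)^2\le2$ for $|u|\le1$. Apply Lemma A.1 for each $u$, and substitute $|u|=n^{-1/2}|b|y$. As $p>2$,
$$
\mathrm E\,1_{\Omega_n}M(b)\le C\int_{-1}^1\ell(u,b)^{1/2}du\le C|b|\int_0^\infty\min(1,\Lambda^{1/2}y^{-p/2})\,dy\le C|b| .
$$
By Tonelli's theorem, the variable
$$
W_n=1_{\Omega_n}\int_{\mathbb R^d}M(b)(1+|b|)^{-d-3/2}\,db
$$
therefore satisfies $\mathrm EW_n\le C$.

4. *Uniformity in $b$.* Work on $\Omega_n$ and let $|b|\le\log n$. The function $\phi_t(e)+e^2=\max(t^2,e^2)$ is convex, so $Q_t(b)+b'\Sigma_nb$ is convex in $b$. For $0<\eta\le1$, let $\mathrm{Av}$ denote the uniform average over $h$ in the ball $|h|\le\eta(1+|b|)$. Jensen's inequality gives
$$
Q_t(b)\le\mathrm{Av}\,Q_t(b+h)+\mathrm{Av}\,h'\Sigma_nh .
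$$
On this ball $1+|b+h|\le2(1+|b|)$. By (5.3), inequality (B.3) therefore applies at every $b+h$ once $n\ge n_0$. Dividing by the volume of the ball also shows that $\mathrm{Av}\,M(b+h)\le C\eta^{-d}W_n(1+|b|)^{3/2}$. Since $\mathrm{Av}|b+h|^2\ge|b|^2$,
$$
Q_t(b)-Q_t(0)\le C\eta^{-d}W_n(1+|b|)^{3/2}-\delta|b|^2+\Lambda\eta^2(1+|b|)^2 .
$$
Fix $\eta$ with $\Lambda\eta^2\le\delta/4$. By Young's inequality, the first term is at most $CW_n^4+\delta(1+|b|)^2/8$. With a smaller $\delta$, we obtain
$$
Q_t(b)-Q_t(0)\le C(1+W_n^4)-\delta|b|^2,\qquad t\ge t_0,\ |b|\le\log n. \tag{B.4}
$$

5. *The variance direction.* As a function of $w$, $J_c(a,0)$ is continuous and piecewise smooth. By (5.2), apart from finitely many points,
$$
\frac{\partial J_c(a,0)}{\partial w}=\alpha w^{-\alpha-1}\sum_{i=1}^n(\varepsilon_i^2-\varsigma_c^2w)1_{(|\varepsilon_i|\le t)},\qquad t=cw^{1/2}.
$$
The sum differs from its mean $n\psi_t(\varsigma_t^2-\varsigma_c^2w)$ by at most $2n^{1/2}U_n$, where
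$$
U_n=n^{-1/2}\sup_t\Big|\sum_{i=1}^n\varepsilon_i^21_{(|\varepsilon_i|\le t)}-n\tau_2^t\Big|+n^{-1/2}\sup_t\Big|\sum_{i=1}^n1_{(|\varepsilon_i|\le t)}-n\psi_t\Big| .
$$
The fourth moment is finite, so Lemma A.1 with $\chi_i=1$, $u=0$ and $\ell=n$ gives $\mathrm EU_n\le C$.

Integrating (B.1) from $c$ to $t$ shows that $\varsigma_t^2$ lies between $\varsigma_c^2$ and $\varsigma_c^2w^\rho$. As $\rho<1$ and $1/2\le w\le2$,
$$
\operatorname{sign}(w-1)(\varsigma_t^2-\varsigma_c^2w)\le-\varsigma_c^2|w-w^\rho|\le-\delta|w-1| .
$$
Since $\psi_t\ge\psi_{t_0}$, it follows that
$$
\operatorname{sign}(w-1)\,\frac{\partial J_c(a,0)}{\partial w}\le Cn^{1/2}U_n-\delta n|w-1|.
$$
Integration from $1$ to $1+n^{-1/2}a$ gives
$$
J_c(a,0)-J_c(0)\le CU_n|a|-\delta a^2/2\le CU_n^2-\delta a^2/4. \tag{B.5}
$$

6. *Combine the two directions.* We have $J_c(a,b)-J_c(a,0)=w^{-\alpha}\{Q_t(b)-Q_t(0)\}$, where $w^{-\alpha}$ lies between positive constants. So (B.4) and (B.5) prove the lemma with $K_n=C(1+W_n^4+U_n^2)$. ■

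**Proof of Lemma 5.3.** Put $u_i=z_i'b$, $A_i=c^2-\varepsilon_i^2$ and $D_i=n^{-1/2}c^2a+2\varepsilon_iu_i$. For real $s$, let
$$
P_i(s)=c^2(1+sn^{-1/2}a)-(\varepsilon_i-su_i)^2=A_i+sD_i-s^2u_i^2 .
$$

1. *Bound the loss by a second difference.* If $v_i(\theta)\ne v_i(0)$, then zero lies between $P_i(0)$ and $P_i(1)$, so $|A_i|\le|D_i|+u_i^2$. Hence, for every $i$,
$$
\begin{aligned}
|A_i|1_{\{v_i(\theta)\ne v_i(0)\}}&\le(2|D_i|-|A_i|)_++2u_i^2\\
&=(A_i+2D_i)_++(A_i-2D_i)_+-2(A_i)_++2u_i^2\\
&\le P_i(2)_++P_i(-2)_+-2P_i(0)_++10u_i^2 .
\end{aligned}
$$

2. *Sum over the observations.* Let $w_\pm=1\pm2n^{-1/2}a$, which lie in $[1/2,2]$. Then $\sum_iP_i(\pm2)_+=w_\pm^\alpha J_c(\pm2\theta)$. Lemma 5.2 and (5.3) give
$$
\Delta_c(\theta)\le(w_+^\alpha+w_-^\alpha-2)J_c(0)+CK_n+10\Lambda|b|^2 .
$$
Since $1<\alpha\le\alpha_{c_0}$, Taylor's theorem bounds the bracket by $C(\alpha-1)a^2/n$. Moreover $0\le J_c(0)\le nc^2$ and $(\alpha-1)c^2=\alpha\varsigma_c^2\le\alpha_{c_0}$. The first term is therefore at most $Ca^2$. ■

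## C Proofs in §3 and §4

### C.1 Proofs of the results in §3

**Proof of Theorems 3.1 and 3.2.** Given $\epsilon>0$, use Assumption 3.1(ii) to choose $\Lambda$ with $\liminf_n\mathrm P(\Omega_n)\ge1-\epsilon$. Let $\theta_1,\theta_2$ be the coordinates of the two initial estimators in Algorithm 2.2. For Algorithm 2.1, let both be the coordinates of $(\widetilde\beta,\widetilde\sigma^2)$. With $\delta$ from Lemma 5.2 and $C$ from Lemma 5.3, put
$$
H_n=C(2K_n+|\theta_1|^2+|\theta_2|^2),\qquad B_n=\{(K_n+H_n+1)/\delta\}^{1/2}.
$$
These variables are $\mathrm{O_p}(1)$ and depend on neither $c$ nor $m$. So the event
$$
\Omega_n'=\Omega_n\cap\{\max(B_n,2|\theta_1|,2|\theta_2|)\le\log n\}
$$
has $\liminf_n\mathrm P(\Omega_n')\ge1-\epsilon$. Work on $\Omega_n'$ with $n\ge n_0$. Take any $c\ge c_0$ and set $l=J_c(0)-H_n$.

1. *The sphere.* By Lemma 5.2, $J_c(\theta)\le l-1$ whenever $|\theta|=B_n$.

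2. *The first update.* In either algorithm, each entry of the first selection $v$ equals $v_i(\theta_1)$ or $v_i(\theta_2)$. By (5.4) and Lemma 5.3,
$$
J_c(0)-L_{c,v}(0)\le\Delta_c(\theta_1)+\Delta_c(\theta_2)\le H_n .
$$
Thus Lemma 5.1 applies with $\theta^*=0$. The first update is well defined, with $|\theta_v|<B_n$ and $J_c(\theta_v)\ge L_{c,v}(\theta_v)\ge l$.

3. *All later updates.* Suppose an iterate $\theta^*$ has $|\theta^*|<B_n$ and $J_c(\theta^*)\ge l$. The next selection is $v=v(\theta^*)$, so $L_{c,v}(\theta^*)=J_c(\theta^*)\ge l$. By Lemma 5.1 and (5.1), the next iterate is well defined and has the same two properties.

On $\Omega_n'$, every iterate for every $c\ge c_0$ therefore has norm at most $\max(B_n,|\theta_1|,|\theta_2|)=\mathrm{O_p}(1)$. Since $n^{1/2}|w^{1/2}-1|\le|a|$ and $\epsilon$ is arbitrary, both theorems follow. ■

**Proof of Corollary 3.1.** In step 3 above, Lemma 5.1 shows that $J_c$ increases strictly unless the iterate is unchanged. For a given $c$ there are at most $2^n$ possible updates, one for each selection. So on $\Omega_n'$ some update leaves the iterate unchanged, and it then stays fixed. As $\epsilon$ is arbitrary, the result follows. ■

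**Proof of Lemma 3.1.**

1. *Density.* Symmetry and positivity give $f(0)>0$. Tail monotonicity gives $f(t)=\mathrm O(t^{-9})$, so the fourth moment is finite. Condition (ib) is assumed.

2. *Regressors.* The positive definite limit of $\Sigma_n$ gives (iia). Markov's inequality gives (iib) with $p=q_0$. Both conditions pass from the two sub-samples to the full sample by addition.

3. *Initial estimators.* Let $\mathcal I$ be the full sample or one of the sub-samples, with $k$ elements. Put $S=\sum_{i\in\mathcal I}z_iz_i'$ and $V=\sum_{i\in\mathcal I}z_i\varepsilon_i$, so that $S^{-1}$ and $V$ are $\mathrm{O_p}(1)$. Hölder's inequality gives
$$
\operatorname{tr}S\le(k/n)^{1-2/p}\Big(n^{-1}\sum_{i=1}^n|n^{1/2}z_i|^p\Big)^{2/p}.
$$
Hence the non-random ratio $k/n$ is bounded away from zero for large $n$. The normalised least squares errors are
$$
S^{-1}V\qquad\text{and}\qquad n^{1/2}k^{-1}\Big\{\sum_{i\in\mathcal I}(\varepsilon_i^2-1)-V'S^{-1}V\Big\}.
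$$
Both are $\mathrm{O_p}(1)$, the second by Chebyshev's inequality. ■

### C.2 Proof of Theorem 4.1 in §4

1. *The thresholds move little.* Since $f$ is eventually positive, $c_n\to\infty$. By (4.1), $\lambda c_n^4/n\le\mathrm E\varepsilon_1^41_{(|\varepsilon_1|>c_n)}\to0$, so $c_n=\mathrm o(n^{1/4})$. As $p>4$, we also have $\max_i|z_i|=\mathrm{o_p}(n^{-1/4})$. Theorems 3.1 and 3.2 then give, uniformly over $i$ and over all iterates $\theta$,
$$
|z_i'b|+c_n|w^{1/2}-1|\le|\theta|\big(\max_i|z_i|+n^{-1/2}c_n\big)=\mathrm{o_p}(n^{-1/4}).
$$

2. *No error lies near a threshold.* By monotonicity of $f$, (4.2) and (4.1),
$$
\mathrm P\Big(\min_i\big||\varepsilon_i|-c_n\big|\le n^{-1/4}\Big)\le4n^{3/4}f(c_n-n^{-1/4})=\mathrm O\big[n^{3/4}c_n\{1-F(c_n)\}\big]=\mathrm O(n^{-1/4}c_n)\to0 .
$$

3. *Conclude.* By steps 1 and 2, with probability tending to one, every selection equals $1_{(|\varepsilon_i|\le c_n)}$. The number of $i$ with $|\varepsilon_i|>c_n$ is binomial with parameters $n$ and $\lambda/n$, and so converges in distribution to $\mathrm{Poisson}(\lambda)$. ■
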